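# Auto-exploration for experimental design in communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active exploration, a learner follows one trajectory of a Markov decision process (MDP) and spreads its visits so as to estimate a mean at every state. Tarbouriech and Lazaric obtained regret $\tilde O(n^{-1/3})$ after $n$ steps when the kernel is known and all policies are ergodic. They asked for a lower bound, whether ergodicity is needed, and for an analysis with an unknown kernel. We answer all three questions. In communicating MDPs with $S$ states, $A$ actions and diameter $D$, the minimax relative regret is $\tilde\Theta(\sqrt{DSA/n})$ after a polynomial burn-in. With a known kernel, the best high-probability rate is $\tilde\Theta(\sqrt{D/n})$. The same method has regret $\tilde O(S\sqrt{DA/n})$ for every continuous concave objective of the visit frequencies with values in $[0,1]$, with no Lipschitz, smoothness or mixing assumption. It carries the auto-exploration principle of Ju and Lan from policies to stationary flows.

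## 1 Introduction

In classical experimental design, one chooses how often to run each experiment. In a dynamical system the experiments are states, and they can be reached only through actions. Tarbouriech and Lazaric [18] formalized this as *active exploration*. Each visit to a state $s$ returns a sample with unknown variance $\sigma_s^2$. The visit frequencies $\lambda$ of a single trajectory should nearly minimize $\sum_s\sigma_s^2/\lambda(s)$.

Their Frank–Wolfe method has regret $\tilde O(n^{-1/3})$. It assumes a known kernel, ergodicity of all stationary policies, and a prescribed floor on the state frequencies. Section 6 of [18] leaves three problems open: a lower bound, the necessity of ergodicity, and a full regret analysis for unknown MDPs.

The closest result without ergodicity is due to Cheung [6], who studies Lipschitz concave objectives in communicating MDPs. The rate there is $n^{-1/3}$ in general. When the gradient is also Lipschitz, it is $n^{-1/2}$, with a term of order $DS\sqrt{A/n}$. The bounds grow with the Lipschitz constants, which are infinite for active exploration. That model also permits noisy vector outcomes, which we do not treat.

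There are two obstacles. First, the learner needs data wherever the unknown optimal design puts its mass. Second, the optimal frequencies may belong to a reducible or very slowly mixing policy. Running that policy then fails to produce them.

Ju and Lan [8], building on Li and Lan [9], overcame related obstacles in discounted reinforcement learning by *auto-exploration*. They run mirror descent with a divergence that blows up at the boundary. While the divergence to the optimal policy stays bounded, each iterate dominates that policy and gathers enough data to keep the divergence bounded. A data-driven stopping time takes the place of the mixing time. Their analysis assumes that an optimal policy mixes, and its constant is exponential in that mixing time. We show that, for stationary flows, the principle needs no such assumption and gives sharp rates.

### 1.1 Contributions and paper outline

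Let $R_n$ be the relative regret defined in (1). We prove the following bounds, up to logarithms and lower-order terms.

| Objective | Kernel | Upper bound | Lower bound |
|---|---|---|---|
| Active exploration, unknown variances | unknown | $\sqrt{DSA/n}$ | $\sqrt{DSA/n}$ |
| Active exploration, unknown variances | known | $\sqrt{D/n}$ | $\sqrt{D/n}$ (with constant probability) |
| Any known concave criterion | unknown | $S\sqrt{DA/n}$ | $\sqrt{DSA/n}$ |

The upper bounds hold with high probability. The first two also cover A- and D-optimal designs with features. To our knowledge, the third is the first $n^{-1/2}$ bound for nonsmooth objectives that depends on the MDP only through $S$, $A$ and $D$. The learner is given the budget $n$, but not $D$, and solves $O(\log n)$ concave programs.

Section 2 collects facts about flows. Section 3 gives the method and treats general criteria. Section 4 proves the sharp upper bounds, and Section 5 the lower bounds.

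### 1.2 Other related works

*Adaptive design.* The bandit version of the problem is studied in [3, 5]. Mutný, Janik and Krause [11] consider episodic design with known dynamics. Concave utilities in ergodic MDPs are treated in [1]. Al Marjani, Garivier and Proutiere [2] track an optimal allocation in communicating MDPs asymptotically, using forced exploration. The method of [19] collects $B$ prescribed samples in roughly $BD$ steps, and we use it as a warm start.

*Barriers and sharp regret.* Log-barrier regularization is known to provide coverage in contextual bandits [14] and episodic MDPs [13]. For linear rewards, regret $\tilde O(\sqrt{DSAn})$ is already attained by optimistic methods [4, 20]. Comparing an estimated potential with a fixed optimal one, as in Section 4.3, is a device from [16, 20]. Our lower bound follows the pattern of [7].

### 1.3 Notation

Let $\mathcal Z=\mathcal S\times\mathcal A$ and $K=SA$, with $S\ge2$. Operations on vectors are coordinatewise. A function of $s$ is also viewed as a function of $z=(s,a)$. For $x\in\mathbb R_+^{\mathcal Z}$, put $|x|=\sum_zx(z)$ and $x(s)=\sum_ax(s,a)$. Write $\mathrm{sp}(h)=\max h-\min h$.

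Given $\delta\in(0,1)$, set $\iota=\ln(20SKn^2/\delta)$. The letter $C$ denotes an absolute constant. The letter $\mathsf P$ denotes a fixed polynomial in $S,A,D,\iota$. When variances are estimated, $\mathsf P$ may also depend polynomially on $1/\underline\sigma$, where $\underline\sigma$ is the smallest nonzero $\sigma_s$. Both letters may change from line to line.

## 2 Stationary flows and design criteria

### 2.1 Background on MDPs

The learner follows one trajectory of a kernel $p(\cdot|z)$ from an arbitrary state. The MDP is *communicating*: its diameter $D$, the largest over $s\ne s'$ of the least expected time to go from $s$ to $s'$, is finite. Let $N_n(z)$ count the plays of $z$ in the first $n$ steps.

For a kernel $q$ and $h\in\mathbb R^{\mathcal S}$, define the *drift* and the *energy* by
$$\Delta_qh(z)=\sum_{s'}q(s'|z)\,(h(s')-h(s)),\qquad \Gamma_qh(z)=\sum_{s'}q(s'|z)\,(h(s')-h(s))^2 .$$
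The set $\Lambda(q)$ of *flows* consists of the probability vectors $\lambda$ on $\mathcal Z$ with $\langle\lambda,\Delta_qh\rangle=0$ for all $h$.

A *criterion* is a nonzero continuous concave function $\Phi:\mathbb R_+^{\mathcal Z}\to\mathbb R_+$ that is homogeneous of degree one. This is the usual normalization in design theory [12]. A criterion is superadditive, nondecreasing, and positive on positive vectors. Define
$$\Phi^*=\max_{\lambda\in\Lambda(p)}\Phi(\lambda),\qquad R_n=1-\frac{\Phi(N_n)}{n\Phi^*}.\tag{1}$$

*Concave objectives.* A nonzero continuous concave $f$ from the simplex to $[0,1]$ gives the criterion $\Phi(x)=|x|f(x/|x|)$. Then $\max_{\Lambda(p)}f-f(N_n/n)=\Phi^*R_n$, where $\Phi^*\le1$.

*Active exploration.* Visits to $s$ return i.i.d. samples in $[0,1]$ with variance $\sigma_s^2$, independent of the transitions. At least one $\sigma_s$ is positive. Put $\mathcal L(x)=\sum_{s:\sigma_s>0}\sigma_s^2/x(s)$ and $\Phi=1/\mathcal L$. With $\mathcal L^*=1/\Phi^*$, the regret of [18] is, up to normalization,
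$$\mathcal L(N_n/n)-\mathcal L^*=\mathcal L^*R_n/(1-R_n).$$

### 2.2 Drift and energy

For $c\in\mathbb R_+^{\mathcal Z}$, let $\|c\|_\Lambda=\max_{\mu\in\Lambda(p)}\langle\mu,c\rangle$.

**Lemma 2.1.**

(a) If $\lambda\in\Lambda(q)$, then $\langle\lambda,\Gamma_qh\rangle=-2\langle\lambda,h\Delta_qh\rangle\le2\,\mathrm{sp}(h)\langle\lambda,(\Delta_qh)_+\rangle$.

(b) If $c\ge0$, then $\max c\le2D\|c\|_\Lambda$. If also $\Delta_ph\le c$, then $\mathrm{sp}(h)\le2D\|c\|_\Lambda$.

(c) Every communicating kernel has a strictly positive flow.

*Proof.* For (a), use $\Gamma_qh=\Delta_q(h^2)-2h\Delta_qh$, and shift $h$ so that $\max h=0$.

If a policy goes from $s$ to $s'$ in finite expected time, its expected count vector $x$ satisfies $\langle x,\Delta_ph\rangle=h(s')-h(s)$. So the count vector of a round trip is a multiple of a flow.

Playing $z=(s,a)$ and returning to $s$ takes at most $D+1\le2D$ steps in expectation. This proves the first part of (b). Averaging these round trips over $z$ proves (c).

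Finally, let $x$ and $x'$ be the count vectors of fastest trips from $s$ to $s'$ and back. Then $h(s')-h(s)\le\langle x+x',c\rangle\le2D\|c\|_\Lambda$. ∎

For two kernels, let $H_z(q,q')^2=\sum_{s'}\big(\sqrt{q(s'|z)}-\sqrt{q'(s'|z)}\big)^2$.

**Lemma 2.2.** With $H=H(q,q')$, the following hold at every $z$:
$$|\Delta_{q'}h-\Delta_qh|\le\min\big\{H\,\mathrm{sp}(h),\ 2H\sqrt{\Gamma_qh}+H^2\mathrm{sp}(h)\big\},\qquad \sqrt{\Gamma_{q'}h}\le\sqrt{\Gamma_qh}+H\,\mathrm{sp}(h).$$

*Proof.* The total variation distance is at most $H$, which gives the first bound. For the second, write $q'-q=2\sqrt q\,w+w^2$ with $w=\sqrt{q'}-\sqrt q$, and use Cauchy–Schwarz. The third is the triangle inequality in $\ell_2$. ∎

### 2.3 The optimal design

Fix a maximizer $\lambda^*$ in (1). When $\Phi(x)>0$, call $r$ an *$\epsilon$-support* at $x$ if
$$\langle r,x\rangle\le1+\epsilon\quad\text{and}\quad\langle r,y\rangle\ge(1-\epsilon)\Phi(y)/\Phi(x)\ \text{ for all }y\ge0.$$

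**Lemma 2.3.** There is $h^*$ with $\mathrm{sp}(h^*)\le2D$ such that $r^*=1-\Delta_ph^*$ is a nonnegative $0$-support at $\lambda^*$.

*Proof.* By Lemma 2.1(c), Lagrange multipliers $h^*,g^*$ exist. They satisfy
$$\sup_{y\ge0}\{\Phi(y)/\Phi^*+\langle y,\Delta_ph^*\rangle+g^*(1-|y|)\}=1.$$
Homogeneity forces $g^*=1$ and $\Phi(y)/\Phi^*\le\langle r^*,y\rangle$. Hence $r^*\ge0$, and Lemma 2.1(b) applies with $c=1$. Also $\langle r^*,\lambda^*\rangle=1$. ∎

In particular, every learner has $\mathbb E\,\Phi(N_n)\le(n+2D)\Phi^*$. Thus (1) compares with the best that any history-dependent policy can achieve, up to $2D/n$.

## 3 Auto-exploration for general criteria

### 3.1 A dynamic collection time

We first show how to realize a prescribed count vector without waiting for a chain to mix. The procedure stops once the requested samples have been observed. It uses a travel policy for each target state, supplied in Section 3.2.

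> **Algorithm 1: Collect$(x,\xi)$**, for $x>0$ and $\xi\in(0,1]$.
>
> Keep counters $u(z)$, initially zero, and levels $\psi(s)=\min\{1+\xi,\ \min_au(s,a)/x(s,a)\}$.
>
> While some level is below 1, perform a *round*. In a round, take each $\bar s\in\mathcal S$ in turn, and if $\psi(\bar s)<1$ do the following.
> 1. *Trip.* Travel to $\bar s$ without changing the counters.
> 2. *Run.* While the current state $s$ has $\psi(s)<1+\xi$, play an action minimizing $u(s,a)/x(s,a)$ and add one to its counter.

The action choice is the familiar tracking rule from bandits [17]. Levels never decrease, and a pair is counted only when its ratio equals the level of its state. Therefore, at all times,
$$\psi x\le u\le\psi x+1.\tag{2}$$
Let $\tilde p$ be the empirical kernel of the counted transitions, defined arbitrarily where $u(z)=0$. The gap between the thresholds $1$ and $1+\xi$ keeps the number of trips small.

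**Lemma 3.1.** Suppose $x/|x|\in\Lambda(q)$ and $\langle\psi x,H(\tilde p,q)^2\rangle\le W$ at all times, where $W\ge K$. Then the number $J$ of trips is at most $S+8W(1+\ln S)/\xi$.

*Proof.* Freeze $\psi,u,\tilde p$ at the end of round $i$, and let $n_i$ be the number of states with $\psi<1$. Every run so far ended at a state of level $1+\xi$. Each of the $n_i$ states was the start of $i$ runs. Telescoping $\psi$ along the runs and using (2) gives
$$\xi\,i\,n_i\le\langle u,\Delta_{\tilde p}\psi\rangle\le2K+\langle\psi x,\Delta_{\tilde p}\psi\rangle .$$
By Lemma 2.1(a), $\langle\psi x,\Delta_q\psi\rangle=-\frac12\langle x,\Gamma_q\psi\rangle$. By Lemma 2.2 and $0\le\psi\le2$,
$$\psi\,(\Delta_{\tilde p}\psi-\Delta_q\psi)\le2\psi H\sqrt{\Gamma_q\psi}+2\psi H^2\le\tfrac12\Gamma_q\psi+6\psi H^2 .$$
The energy terms cancel, so $\xi in_i\le2K+6W\le8W$.

Put $M=8W/\xi$. Then $n_i\le\min\{S,M/i\}$, and $n_i=0$ for $i>M$. Round $i+1$ has at most $n_i$ trips. Hence
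$$J\le S+\int_0^M\min\{S,M/t\}\,dt=S+M(1+\ln S).\qquad∎$$

### 3.2 Mirror descent over flows

The parameters $\beta$ and $\xi(m)$ depend on which of three cases we are in. Smooth criteria are defined in Section 4.1, and $\bar D$ is computed by the warm start.

| Case | Criterion | Kernel | $\beta$ | $\xi(m)$ |
|---|---|---|---|---|
| 1 | any known criterion | unknown | $S$ | $\min\{1,\sqrt{\bar DSK\iota^2/m}\}$ |
| 2 | known and smooth, or active exploration | unknown | $1$ | $m^{-1/3}$ |
| 3 | as in Case 2 | known | $1/K$ | $m^{-1/3}$ |

The warm start relies on the following theorem of [19]. In any unknown communicating MDP, their procedure collects $b(z)$ samples of every pair within $\tilde O(D|b|+D^{3/2}S^2A)$ steps with probability $1-\delta'$. The hidden factors are polylogarithmic in the parameters and in $1/\delta'$.

Let $B(x,y)=\sum_z\big(\frac{x(z)}{y(z)}-\ln\frac{x(z)}{y(z)}-1\big)$ be the Bregman divergence of the log-barrier. Below, $t$ is the number of steps used so far.

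> **Algorithm 2.** Play stops whenever $t$ reaches $n$.
>
> 1. For $\bar D=1,2,4,\dots$, use [19] with $\delta'=\delta/(4\bar D)$ to obtain $N_0=\lceil256\bar D^2S\iota\rceil$ samples of every pair. Stop once the empirical kernel has diameter at most $\bar D/2$. Its fastest policies are the travel policies.
> 2. Let $\lambda_0$ be uniform on $\mathcal Z$. Put $m_k=2^kKN_0$ and $\tau_k=\sqrt{\beta\bar D\iota/(Km_k)}$.
> 3. For $k=1,2,\dots$, as long as $m_k\le(n-t)/4$, compute
> $$\lambda_k=\arg\max_{\lambda\in\Lambda(\hat p_k)}\ \{\ln\Phi_k(\lambda)-\tau_kB(\lambda,2\lambda_{k-1})\}$$
> and call Collect$(m_k\lambda_k,\xi(m_k))$.
> 4. Keep the last computed $\lambda_k$, if there is one. While $m=(n-t)/4\ge8$, call Collect$(m\lambda_k,\xi(m))$. Spend any remaining steps arbitrarily.

Here $\hat p_k$ is the empirical kernel of all data so far, except that $\hat p_k=p$ in Case 3. For a known criterion, $\Phi_k=\Phi$. In active exploration, $\Phi_k$ uses the unbiased sample variances $\hat\sigma_s^2$, or unit variances if these all vanish. We call $m=|x|$ the *size* of a call. Every call that uses $\lambda_k$ has size $m\le2m_k$.

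Each $\hat p_k$ is communicating, since empirical supports only grow. By Lemma 2.1(c), $\lambda_k$ exists and is positive. The optimality conditions provide $h_k\in\mathbb R^{\mathcal S}$ and a supergradient $r_k$ of $\ln\Phi_k$ at $\lambda_k$ such that
$$r_k+\tau_k\Big(\frac1{\lambda_k}-\frac1{2\lambda_{k-1}}\Big)+\Delta_{\hat p_k}h_k=g_k,\qquad g_k=1+\tau_k\Big(K-\frac{b_k}2\Big).\tag{3}$$
Here $r_k\ge0$ and $\langle r_k,\lambda_k\rangle=1$ by homogeneity. The value of $g_k$ follows by pairing with $\lambda_k$, and we write
$$a_k=\langle\lambda^*,1/\lambda_k\rangle,\qquad b_k=\langle\lambda_k,1/\lambda_{k-1}\rangle .$$

The quantity $a_k$ is the ratio term of the divergence to $\lambda^*$. It gives the domination $\lambda_k\ge\lambda^*/a_k$. Note that $a_0=K$ and $K\tau_k\le1$. Let $\omega_k\in[0,1]$ be the least $\omega$ for which $r_k$ is an $\omega$-support of the true $\Phi$ at $\lambda_k$. It is zero when $\Phi$ is known.

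Let $N$ denote the counts available when $\lambda_k$ is computed. By construction,
$$N\ge m_{k-1}\lambda_{k-1}.\tag{4}$$

**Lemma 3.2.** With probability at least $1-\delta$, the following hold for all $k$ and all calls. A call cut off by the budget is imagined to run to completion.

1. The warm start takes at most $\mathsf P$ steps. If it finishes, then $D\le\bar D\le8D$ and $H(\hat p_k,p)\le1/(16D)$.
2. $H(\hat p_k,p)^2\le S\iota/N$. Throughout each call, $uH(\tilde p,p)^2\le S\iota$.
3. $|\Delta_{\hat p_k}h^*-\Delta_ph^*|\le\sqrt{2\iota\,\Gamma_ph^*/N}+2D\iota/N$.
4. In active exploration, $(\hat\sigma_s-\sigma_s)^2\le4\iota/N(s)$.
5. The first $j$ trips of a call take at most $8\bar D(j+\iota)$ steps.
6. At the end of a call of size $m$ that uses $\lambda_k$, with $1/\eta=\mathrm{sp}(h_k)+\sqrt{Dm/\iota}$,
$$\langle u,\Delta_ph_k-\Delta_{\tilde p}h_k\rangle\le\eta\langle u,\Gamma_ph_k\rangle+\iota/\eta .$$

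The proof is in Appendix A. The rest of Sections 3 and 4 is deterministic on this event.

### 3.3 Bounded divergence implies exploration

We begin with a weak domination of every flow.

**Lemma 3.3.** For $k\ge1$ we have $\mathrm{sp}(h_k)\le16D$ and $r_k+\tau_k/\lambda_k\le16D$. Moreover, $\langle\mu,\Gamma_ph\rangle\le CD$ for all $\mu\in\{\lambda^*,\lambda_k\}$ and $h\in\{h^*,h_k\}$.

*Proof.* We show $\|\tau_k/\lambda_k\|_\Lambda\le8$ by induction. The case $k=0$ is $K\tau_0\le1$. By (3), $g_k\le2$ and Lemma 2.2,
$$\Delta_ph_k+r_k+\frac{\tau_k}{\lambda_k}\le c:=2+\frac{\tau_{k-1}}{2\lambda_{k-1}}+\frac{\mathrm{sp}(h_k)}{16D}.$$
Lemma 2.1(b) gives $\mathrm{sp}(h_k)\le12D+\mathrm{sp}(h_k)/8$. So $\mathrm{sp}(h_k)\le16D$ and $\|c\|_\Lambda\le7$. Pairing the display with flows of $p$ yields $\|r_k+\tau_k/\lambda_k\|_\Lambda\le7$. This closes the induction, and Lemma 2.1(b) gives the pointwise bound.

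For $\mu=\lambda^*$, the energy bounds follow from Lemma 2.1(a), because $\Delta_ph^*\le1$ and $\Delta_ph_k\le c$.

For $\mu=\lambda_k$, first pair (3) with $\lambda^*$ to get $g_k\ge-5$. Hence $\tau_kb_k/2\le7$, and (3) gives $\langle\lambda_k,(\Delta_{\hat p_k}h_k)_+\rangle\le9$. Also $\Delta_{\hat p_k}h^*\le2$. Apply Lemma 2.1(a) with $q=\hat p_k$, and then use $\Gamma_ph\le2\Gamma_{\hat p_k}h+2$ from Lemma 2.2. ∎

Next we set up the recursion that yields strong domination of $\lambda^*$. Put $\rho_k=\Phi(\lambda_k)/\Phi^*$ and
$$E_k=\max\big\{\langle\mu,|\Delta_{\hat p_k}h-\Delta_ph|\rangle:\ \mu\in\{\lambda^*,\lambda_k\},\ h\in\{h^*,h_k\}\big\}.$$
By (4) and Lemma 3.2, both choices of $\mu$ satisfy
$$\langle\mu,1/N\rangle\le\frac{2(a_{k-1}+b_k)}{m_k},\qquad\langle\mu,H(\hat p_k,p)^2\rangle\le\frac{2S\iota(a_{k-1}+b_k)}{m_k}.\tag{5}$$

**Proposition 3.4.** For every $k\ge1$,
$$\langle r_k,\lambda^*\rangle+\tau_k(a_k+b_k/2)\le1+\tau_k(K+a_{k-1}/2)+E_k,\tag{6}$$
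$$2-2\omega_k-\langle r_k,\lambda^*\rangle\le\rho_k\le\langle r^*,\lambda_k\rangle\le1+E_k,\tag{7}$$
$$a_k+b_k/2\le K+a_{k-1}/2+2(E_k+\omega_k)/\tau_k,\tag{8}$$
$$E_k\le C\tau_k\sqrt{SK(a_{k-1}+b_k)/\beta}.\tag{9}$$
Consequently,
$$a_k+b_k/4\le\tfrac34a_{k-1}+CSK/\beta+2\omega_k/\tau_k.\tag{10}$$

*Proof.* Pair (3) with $\lambda^*$ and use $\langle\lambda^*,\Delta_ph_k\rangle=0$. This gives (6).

For the left side of (7), note that
$$\langle r_k,\lambda^*\rangle\ge(1-\omega_k)/\rho_k\ge(1-\omega_k)(2-\rho_k)\ge2-\rho_k-2\omega_k.$$
The middle inequality is Lemma 2.3. The right one follows from $\langle\lambda_k,\Delta_{\hat p_k}h^*\rangle=0$. Combining (6) and (7) gives (8).

For the potentials in $E_k$ we have $H\,\mathrm{sp}(h)\le1$, where $H=H(\hat p_k,p)$. So Lemma 2.2 bounds the integrand by $H(2\sqrt{\Gamma_ph}+1)$. Cauchy–Schwarz, (5) and Lemma 3.3 give
$$E_k\le C\sqrt{SD\iota(a_{k-1}+b_k)/m_k}.$$
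Since $D\iota/m_k\le K\tau_k^2/\beta$, this proves (9). Finally, (9) implies $2E_k/\tau_k\le(a_{k-1}+b_k)/4+CSK/\beta$. Inserting this into (8) gives (10). ∎

Inequalities (8) and (9) form the auto-exploration loop. Domination at step $k-1$ makes the model accurate on $\lambda^*$, and that accuracy restores domination at step $k$.

### 3.4 Regret for general criteria

Consider a call of size $m\le2m_k$, with duration $T$. By (2), (4), Lemma 3.2 and the triangle inequality for $H$, Lemma 3.1 applies with $q=\hat p_k$ and $W=2S\iota K+16S\iota b_k$. Therefore
$$J\le\frac{CS\iota^2(K+b_k)}{\xi},\qquad T\le|u|+\frac{CDS\iota^2(K+b_k)}{\xi},\qquad|u|\le(1+\xi)m+K.\tag{11}$$

**Lemma 3.5.** Let $\alpha,\theta\ge0$. Suppose each call of size $m$ satisfies
$$T\le2m+\mathsf P\sqrt m\qquad\text{and}\qquad T-\Phi(u)/\Phi^*\le\alpha\sqrt m+\mathsf Pm^\theta.$$
Then $nR_n\le C\alpha\sqrt n+\mathsf Pn^\theta$.

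*Proof.* If the budget cuts off a call begun at time $t$, then $4m\le n-t\le2m+\mathsf P\sqrt m$, so $n-t\le\mathsf P$. If no call is made, then $n\le\mathsf P$. In every case, at most $\mathsf P$ steps lie outside completed calls.

By superadditivity, $\Phi(N_n)$ is at least the sum of $\Phi(u)$ over completed calls. Sizes double in Step 3. They shrink by a factor of $3/4$ or less in Step 4, because $T\ge m$. So there are at most $C\iota$ calls, and $\sum\sqrt m\le C\sqrt n$. Summing the second hypothesis proves the claim. ∎

**Theorem 3.6.** For every communicating MDP and every known criterion, Algorithm 2 in Case 1 satisfies, with probability at least $1-\delta$,
$$R_n\le CS\iota\sqrt{DA/n}+\mathsf P/n .$$

*Proof.* Here $\omega_k=0$ and $\beta=S$. Induction on (10) gives $a_k,b_k\le CK$. Then (6), (7) and (9) give $1-\rho_k\le CK\tau_k$.

By (11) and the choice of $\xi$, we have $T\le m+C\iota\sqrt{DSKm}+\mathsf P$. Since $u\ge m\lambda_k$ and $m\le2m_k$,
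$$\Phi(u)/\Phi^*\ge m\rho_k\ge m-C\sqrt{DSK\iota m}.$$
Apply Lemma 3.5 with $\theta=0$. ∎

The bound does not depend on $\Phi$. It covers, for instance, the entropy of the visit frequencies and the coverage criterion $\min_zx(z)/b(z)$ for any $b>0$.

## 4 Auto-exploration for smooth criteria and unknown variances

### 4.1 Smooth criteria

Call $\Phi$ *smooth* if, whenever $\Phi(x)>0$, there is $v_x$ with $\langle v_x,x\rangle=1$ such that
$$\Phi(y)/\Phi(x)\ge\langle v_x,y\rangle-2\xi^2\qquad\text{whenever }|y(z)-x(z)|\le\xi x(z)\text{ for all }z\text{ and }\xi\le\tfrac12.\tag{12}$$

**Lemma 4.1.**

(a) Let $M(x)=\sum_zx(z)M_z$, where the $M_z$ are positive semidefinite $d\times d$ matrices with an invertible sum. The criteria $1/\mathrm{tr}\,M(x)^{-1}$ and $\det M(x)^{1/d}$ are smooth. Active exploration is the diagonal case of the first.

(b) If $\Phi$ is smooth and $r$ is an $\epsilon$-support at $x$ with $\epsilon\le1/4$, then $\langle x,|r-v_x|\rangle\le5\sqrt\epsilon$.

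*Proof.* (a) Write $M(y)=M(x)^{1/2}(I+V)M(x)^{1/2}$, so that $\|V\|\le\xi$. Put $Q=M(x)^{-1}/\mathrm{tr}\,M(x)^{-1}$ for the first criterion and $Q=I/d$ for the second. Using the AM–GM inequality for the second,
$$\Phi(x)/\Phi(y)\le\mathrm{tr}\,Q(I+V)^{-1}\le1-\mathrm{tr}\,QV+2\xi^2 .$$
Since $1/t\ge2-t$, we get $\Phi(y)/\Phi(x)\ge\mathrm{tr}\,Q(I+V)-2\xi^2$. The trace is linear in $y$ and equals 1 at $x$.

(b) Take $y=x\,(1+\xi\,\mathrm{sign}(v_x-r))$. Since $\Phi(y)/\Phi(x)\le3/2$, we have $\langle r,y\rangle\ge\langle v_x,y\rangle-2\xi^2-\frac32\epsilon$. Hence $\xi\langle x,|r-v_x|\rangle\le2\xi^2+\frac52\epsilon$. Choose $\xi=\sqrt\epsilon$, or let $\xi\downarrow0$ if $\epsilon=0$. ∎

### 4.2 Estimated variances

Errors in the variances have only a second-order effect.

**Lemma 4.2.** In active exploration, $\omega_k\le\mathsf P/m_k$.

*Proof.* Let $\zeta_k=\max_{s:\sigma_s>0}|\hat\sigma_s/\sigma_s-1|$ at step $k$. We first show $\omega_k\le\zeta_k^2$, for which we may assume $\zeta_k<1$.

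Put $\hat{\mathcal L}=\sum_s\hat\sigma_s^2/\lambda_k(s)$. Then $r_k(s,a)=\hat\sigma_s^2/(\lambda_k(s)^2\hat{\mathcal L})=:\gamma_s$. Let $\vartheta$ be the angle between $\sigma$ and $\hat\sigma$ in the inner product with weights $1/\lambda_k(s)$. For $\Phi(y)>0$, Cauchy–Schwarz gives
$$\mathcal L(y)\langle r_k,y\rangle\ge\Big(\sum_s\frac{\sigma_s\hat\sigma_s}{\lambda_k(s)}\Big)^2\Big/\hat{\mathcal L}=\mathcal L(\lambda_k)\cos^2\vartheta .$$
Since $\hat\sigma_s=0$ whenever $\sigma_s=0$, we obtain $\omega_k\le\sin^2\vartheta\le\|\hat\sigma-\sigma\|^2/\|\sigma\|^2\le\zeta_k^2$.

Lemma 3.3 gives $\lambda_{k-1}\ge\tau_{k-1}/(16D)$, which also holds for $k=1$. By (4) and Lemma 3.2, $\zeta_k^2\le\mathsf P/\sqrt{m_k}$. So $\zeta_k\le1/2$ once $m_k\ge\mathsf P$.

For such $k$, the bound $\gamma_s\le16D$ yields
$$1=\sum_s\lambda_k(s)\gamma_s=\sum_s\hat\sigma_s\sqrt{\gamma_s/\hat{\mathcal L}}\le S\sqrt{16D/\hat{\mathcal L}}.$$
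Thus $\lambda_k(s)=\hat\sigma_s/\sqrt{\gamma_s\hat{\mathcal L}}\ge\underline\sigma/(32DS)$ whenever $\sigma_s>0$. Using (4) again gives $\zeta_{k+1}^2\le\mathsf P/m_{k+1}$. The remaining indices have $m_k\le\mathsf P$, and there $\omega_k\le1$ suffices. ∎

### 4.3 Sharp regret

The factor $S$ in (9) pays for the dependence of $h_k$ on the data. We remove it by showing that $h_k-h^*$ has small energy. The difference itself need not be small, since $\lambda^*$ may be reducible.

**Proposition 4.3.** In Cases 2 and 3, we have $a_k,b_k\le CK+\mathsf Pm_k^{-1/8}$ and
$$\max\{E_k,\ 1-\rho_k,\ |g_k-1|,\ K\tau_k\}\le\epsilon_k:=CK\tau_k+\mathsf Pm_k^{-5/8}.$$

*Proof.* By Lemma 4.2, $\omega_k/\tau_k\le\mathsf Pm_k^{-1/2}$. So (10) gives $a_k,b_k\le\mathsf P$, and (9) gives $E_k\le\mathsf Pm_k^{-1/2}$. We claim that
$$E_k\le C\tau_k\sqrt{K(a_{k-1}+b_k)}+\mathsf Pm_k^{-5/8}.\tag{13}$$
In Case 3, $E_k=0$. In Case 2 we may assume that $m_k$ exceeds any given polynomial, since otherwise (13) follows from the bound just obtained.

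By (6) and (7), both $r_k$ and $r^*$ are $\mathsf Pm_k^{-1/2}$-supports at each $\mu\in\{\lambda^*,\lambda_k\}$. Lemma 4.1(b) gives $\langle\mu,|r_k-r^*|\rangle\le\mathsf Pm_k^{-1/4}$. From (3),
$$\Delta_{\hat p_k}h_k-\Delta_ph^*=(g_k-1)+(r^*-r_k)-\tau_k\Big(\frac1{\lambda_k}-\frac1{2\lambda_{k-1}}\Big).$$
The absolute value of the right side has $\mu$-average at most $\mathsf Pm_k^{-1/4}$, because $a_k,a_{k-1},b_k\le\mathsf P$.

Let $d_k=h_k-h^*$, and let $(\mu,q)$ be either $(\lambda^*,p)$ or $(\lambda_k,\hat p_k)$. Changing one kernel in the last display costs at most $E_k$. So $\langle\mu,|\Delta_qd_k|\rangle\le\mathsf Pm_k^{-1/4}$. As $\mu\in\Lambda(q)$ and $\mathrm{sp}(d_k)\le18D$, Lemma 2.1(a) gives $\langle\mu,\Gamma_qd_k\rangle\le\mathsf Pm_k^{-1/4}$. By Lemma 2.2, Cauchy–Schwarz and (5),
$$\langle\mu,|\Delta_{\hat p_k}d_k-\Delta_pd_k|\rangle\le\mathsf Pm_k^{-5/8}.$$
For the fixed potential $h^*$, item 3 of Lemma 3.2, Lemma 3.3 and (5) give
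$$\langle\mu,|\Delta_{\hat p_k}h^*-\Delta_ph^*|\rangle\le C\sqrt{D\iota(a_{k-1}+b_k)/m_k}+\mathsf P/m_k .$$
These two bounds prove (13).

Inserting (13) into (8) yields
$$a_k+b_k/4\le\tfrac34a_{k-1}+CK+\mathsf Pm_k^{-1/8}.$$
Since $\frac34\cdot2^{1/8}<1$, induction gives the bounds on $a_k$ and $b_k$. The remaining bounds follow from (13), (6), (7) and (3). ∎

**Theorem 4.4.** Consider any communicating MDP, and either a known smooth criterion or active exploration with unknown variances. With probability at least $1-\delta$, Algorithm 2 satisfies
$$R_n\le C\sqrt{\frac{DSA\,\iota}{n}}+\frac{\mathsf P}{n^{5/8}}\quad\text{(unknown kernel)},\qquad R_n\le C\sqrt{\frac{D\,\iota}{n}}+\frac{\mathsf P}{n^{5/8}}\quad\text{(known kernel)}.$$

*Proof.* Fix a call of size $m\le2m_k$, so that $\xi=m^{-1/3}\le1/2$. By (11), $J\le\mathsf Pm^{1/3}$ and $T\le|u|+\mathsf Pm^{1/3}$. This gives the first hypothesis of Lemma 3.5. For the second, we show
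$$T-\Phi(u)/\Phi^*\le C\sqrt{\beta DK\iota m}+\mathsf Pm^{3/8}.\tag{14}$$
If $\omega_k>1/4$, then $m\le\mathsf P$ by Lemma 4.2, so $T\le\mathsf P$ and (14) holds. Assume $\omega_k\le1/4$.

At the end of the call, put $y=m\psi\lambda_k$. Then $m\lambda_k\le y\le(1+\xi)m\lambda_k$ and $y\le u\le y+1$. Apply (12) at $\lambda_k$, and replace $v_{\lambda_k}$ by $r_k$ using Lemma 4.1(b). Both vectors have inner product 1 with $\lambda_k$, so
$$\frac{\Phi(u)}{\Phi(\lambda_k)}\ge\langle r_k,y\rangle-5\xi m\sqrt{\omega_k}-2\xi^2m\ge\langle r_k,u\rangle-\mathsf Pm^{1/3}.$$
The last step uses $r_k\le16D$ and Lemma 4.2.

Next, pair (3) with $u\le2m\lambda_k+1$. Lemma 3.3 bounds the contribution of the rounding, and we get
$$\langle r_k,u\rangle\ge g_k|u|-2mK\tau_k-2mE_k-\langle u,\Delta_ph_k\rangle-\mathsf P .$$
Telescoping along the runs gives $\langle u,\Delta_{\tilde p}h_k\rangle\le16DJ$. Lemma 3.3 gives $\langle u,\Gamma_ph_k\rangle\le CDm+\mathsf P$. By item 6 of Lemma 3.2,
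$$\langle u,\Delta_ph_k\rangle\le C\sqrt{D\iota m}+\mathsf Pm^{1/3}.$$

Combining these bounds with Proposition 4.3 and $\Phi(u)\ge0$ gives
$$\Phi(u)/\Phi^*\ge|u|-Cm\epsilon_k-C\sqrt{D\iota m}-\mathsf Pm^{1/3}.$$
Since $m\le2m_k$ and $\beta K\ge1$, this proves (14). Lemma 3.5 with $\theta=3/8$ completes the proof. ∎

The leading terms involve no mixing time, no floor on the frequencies, and no variance. Each dominates the remainder once $n$ exceeds a polynomial $\mathsf P$.

## 5 Lower bounds

**Theorem 5.1.**

(a) Let $S\ge8$ be a power of two, $A\ge3$, $D\ge4\log_2S$ and $n\ge DSA$. For every learner that is not given the kernel, there is an active exploration instance with diameter at most $D$ and $\underline\sigma=1/2$ such that
$$\mathbb ER_n\ge\tfrac1{80}\sqrt{DSA/n}.$$

(b) For every $D\ge2$ there is an instance of diameter $D$ on which $\sqrt nR_n$ converges in law to $\mathcal N(0,D-1)$ for every learner, even one that knows the instance.

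*Proof.* In both parts, one state $s_\star$ returns fair coin flips and all other states return constants. Thus $R_n=1-N_n(s_\star)/(n\lambda^*(s_\star))$.

(a) The other $S-1$ states form a complete binary tree of depth $\ell=\log_2S-1$, and play starts at the root. At an inner node, two actions descend and the others return to the root. At a leaf, one action returns to the root and the others are *arms*. Every action at $s_\star$ leads to the root. There are $M=S(A-1)/2\ge\max\{8,SA/3\}$ arms.

Put $q=2/D$ and $\epsilon=\frac18\sqrt{M/(qn)}\le\frac1{16}$. In instance $0$, each arm moves to $s_\star$ with probability $q$ and otherwise stays. In instance $i\ge1$, arm $i$ instead has probability $q(1+\epsilon)$. All diameters are at most $\ell+1+1/q\le D$.

Let $T_i$ count the plays of arm $i$. One such play contributes at most $2q\epsilon^2$ to the relative entropy of instance $0$ with respect to instance $i$. By Pinsker's and Jensen's inequalities,
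$$\frac1M\sum_i\mathbb E_iT_i\le\frac nM+n\epsilon\sqrt{\frac{qn}M}\le\frac n4 .$$
Fix $i$ with $\mathbb E_iT_i\le n/4$. Write $U=\sum_jT_j$ and $V=N_n(s_\star)$. Each visit to $s_\star$ follows $\ell$ new descents, so $U+(\ell+1)V\le n$. Also $\mathbb E_iV\le q(\mathbb E_iU+\epsilon\,\mathbb E_iT_i)$. Therefore
$$\mathbb E_iV\le\frac{n(1+\epsilon/4)}{\ell+1+1/q}.$$
Always using arm $i$ shows that $1/\lambda^*(s_\star)\le\ell+1+1/(q(1+\epsilon))$. Since $q(\ell+1)\le1/2$,
$$1-\mathbb E_iR_n\le\Big(1+\frac\epsilon4\Big)\Big(1-\frac{\epsilon}{(1+\epsilon)(1+q(\ell+1))}\Big)\le1-\frac\epsilon4 .$$
Finally, $\epsilon/4\ge\frac1{80}\sqrt{DSA/n}$.

(b) Take two states, and let every action switch the state with probability $1/D$. Then $nR_n$ is a sum of $n$ terms of a symmetric $\pm1$ Markov chain with correlation $c=1-2/D$. Its central limit variance is $(1+c)/(1-c)=D-1$. ∎

Since $R_n\le1$, Theorem 4.4 with $\delta=1/n$ matches part (a) up to a factor $\sqrt\iota$ after the burn-in. Part (b) shows that the rate $\sqrt{D/n}$ cannot be improved in a high-probability bound.

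## 6 Conclusion

Active exploration does not require ergodicity. Its minimax relative regret in unknown communicating MDPs is $\tilde\Theta(\sqrt{DSA/n})$. After a polynomial warm start, log-barrier mirror descent keeps the optimal design covered, and a dynamic collection time realizes each planned design without any mixing assumption.

Three questions remain. For nonsmooth criteria, a factor $\sqrt S$ separates Theorem 3.6 from the lower bound. The burn-in polynomials have not been optimized. Finally, the method uses the budget $n$, and we have not proved a bound that holds at all times simultaneously.

## A Missing details from Section 3

*Proof of Lemma 3.2.* The successive transitions from a fixed pair are i.i.d. So are its counted transitions within a fixed call, because the decision to count is made before the transition. There are at most $n$ calls. A call has at most $2m+K\le n$ counted steps. Every run contains a counted step, so a call also has at most $n$ trips.

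*Item 2.* Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ show that a frequency $\hat b$ from $j$ Bernoulli$(b)$ samples satisfies $(\sqrt{\hat b}-\sqrt b)^2\le\iota/j$, except with probability $2e^{-\iota}$. Take a union bound over pairs, next states, sample sizes and calls, and sum over next states.

*Items 3 and 4.* Item 3 is Bernstein's inequality, since the variance is at most $\Gamma_ph^*$ and the range is at most $2D$. Item 4 follows from [10, Theorem 10]: for $j\ge2$ i.i.d. samples in $[0,1]$, $|\hat\sigma-\sigma|\le\sqrt{2\iota/(j-1)}$ except with probability $2e^{-\iota}$.

*Item 6.* The left side is a sum of martingale differences. Each is at most $\mathrm{sp}(h_k)\le1/\eta$, and its conditional variance is at most $\Gamma_ph_k$ at the pair played. Both $h_k$ and $\eta$ are fixed before the call. The exponential supermartingale of [15], with $e^x\le1+x+x^2$ for $x\le1$, gives failure probability $e^{-\iota}$.

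*Item 1.* Suppose $q$ has diameter $D_q$ and $H(q,q')D_q\le1/2$. Let $h$ be the optimal expected hitting time of a target under $q$. Away from the target, the fastest policy has $\Delta_qh=-1$, so $\Delta_{q'}h\le-1/2$ by Lemma 2.2. Under $q'$, this policy therefore reaches the target in expected time at most $2D_q$.

By item 2, every empirical kernel built from at least $N_0$ samples per pair is within $1/(16\bar D)$ of $p$ in $H$. Taking $q=p$ shows that the warm start stops once $\bar D\ge4D$, so $\bar D\le8D$. Taking $q$ to be the empirical kernel at stopping shows that the travel policies need at most $\bar D$ steps in expectation. In particular, $D\le\bar D$. By the theorem of [19], the warm start lasts at most $\mathsf P$ steps, except with probability $\sum_{\bar D}\delta/(4\bar D)\le\delta/2$.

*Item 5.* Condition on a warm start whose travel policies satisfy the bound just proved. From any state, a trip ends within $2\bar D$ steps with probability at least $1/2$. Its duration $X$ therefore satisfies $\mathbb E[e^{X/(8\bar D)}\mid\text{past}]\le e$. Markov's inequality gives failure probability $e^{-\iota}$ for each $j$ and each call.

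The failure probabilities in items 2–6 sum to at most $10SKn^2e^{-\iota}=\delta/2$. ∎
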